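# The Edge Zeta Function Gives the Leading Error of the Bethe Approximation for Ferromagnets at Every Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mori and Tanaka proposed to correct the Bethe approximation by the square root of the edge zeta function. They derived the correction by expanding the average partition function of $M$-fold graph covers and setting $M=1$. In this paper, both steps are justified for ferromagnetic Ising models with bounded fields of arbitrary signs. The results are uniform in the size of the graph, and neither correlation decay nor absence of phase transitions is assumed. Errors are averaged over a uniform shift of the field, which cannot be avoided. First, on graphs of bounded degree, the expansion holds with error $O(M^{-1/5})$ per vertex. Second, on an arbitrary graph whose couplings are individually at most $\theta$ and have bounded sums, the correction at $M=1$ removes all but a fraction $\theta^{1/5-o(1)}$ of the error of the Bethe approximation, up to a term per vertex smaller than any power of $\theta$.

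**Keywords.** Bethe approximation, edge zeta function, graph cover, random field Ising model, asymptotic expansion.

## 1. Introduction

The Bethe approximation is a standard substitute for a partition function $Z$ which cannot be computed. Vontobel showed that it is the growth rate of $\mathbb E[Z(M)]$, the average partition function of an $M$-fold graph cover [1]. Mori and Tanaka expressed the next term by the edge zeta function, $\mathbb E[Z(M)]\sim Z_{\rm Bethe}^M\sqrt\zeta$, and proposed the approximation $Z^{(1)}_{\rm AB}=Z_{\rm Bethe}\sqrt\zeta$ [2]. They justified it on a fixed graph whose correlations tend to zero, and asked what happens on large sparse graphs.

Corrections of this kind have long been derived formally in physics [3], [4], [5]. Rigorous expansions require decay of the loop weights, see e.g. [6]. For ferromagnets, $Z\ge Z_{\rm Bethe}$ always holds [7], and the Bethe free energy per vertex is asymptotically exact on locally tree-like graphs in a uniform field [8]. The zeta function gives an upper bound on $Z$ at high temperature [9]. For weak couplings there are upper bounds on the error of the mean-field approximation [10], [11], [12]. These results do not identify the error on a general graph at low temperature. With fields of both signs, the Bethe free energy can then have exponentially many local minima, and different regions of the graph can have different phase transitions.

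In this paper, the error is identified in that regime. Theorem 6 shows that the expansion of $\mathbb E[Z(M)]$ is uniform in the number $N$ of vertices. Theorem 7, the main result, concerns $Z$ itself. If each coupling is at most $\theta$ and $s$ is a uniform shift of the field, then for every fixed $r$,
$$\int_0^1\Big|\log\frac{Z}{Z^{(1)}_{\rm AB}}\Big|ds\le K\theta^{1/5}\log\frac1\theta\,\Big(\int_0^1\log\frac Z{Z_{\rm Bethe}}\,ds+N\theta^r\Big).$$
This covers random field Ising models at any fixed temperature on lattices of large dimension or long range, in the thermodynamic limit.

The proofs use interpolations which stay near the Bethe optimum and damp the fluctuations around it. The one in Section 5 is a Bethe version of Plefka's construction [13]. The idea of controlling correlations of a ferromagnet by integrating over a uniform field appears in [14].

## 2. Ferromagnetic Ising model and the Bethe free energy

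Let $(V,E)$ be a simple graph with $N$ vertices. Let $J=(J_{ij})$ be a symmetric non-negative matrix supported on $E$. The partition function is
$$Z:=\sum_{\sigma\in\{\pm1\}^V}\exp\Big\{\sum_{ij\in E}J_{ij}\sigma_i\sigma_j+\sum_{i\in V}(h_i+s)\sigma_i\Big\}.$$
Throughout the paper it is assumed that
$$|h_i|+\sum_jJ_{ij}\le L\qquad\text{for all }i\in V,$$
where $L\ge1$ is an arbitrary constant.

The letter $K$ and the symbol $O(\cdot)$ denote constants depending only on $L$, and in Section 5 also on $r$. They may change from line to line. Integrals in $s$ are over $[0,1]$. Inequalities and absolute values of vectors and matrices are entrywise, $\succeq$ is the positive semidefinite order, and $\|\cdot\|$ is the Euclidean or operator norm.

Let $\mathcal H(x)$ be the entropy of a spin with mean $x$. For a distribution $\mu$ of several spins, let $\mathcal I(\mu)$ be the Kullback–Leibler divergence of $\mu$ from the product of its marginals.

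**Definition 1 (Bethe approximation).** Let $W(J;x,y):=\max_b\{J\langle\sigma\sigma'\rangle_b-\mathcal I(b)\}$, where $b$ runs over distributions of two spins with means $x,y$. Put
$$F_s(m):=\sum_i\big[(h_i+s)m_i+\mathcal H(m_i)\big]+\sum_{ij\in E}W(J_{ij};m_i,m_j).$$
Then $\log Z_{\rm Bethe}:=\max_{m\in[-1,1]^V}F_s(m)$.

Thus $-F_s$ is the Bethe free energy minimized over the edge beliefs. The optimal $b$ is a two-spin Ising distribution with coupling $J$. With $\tau=\tanh 2J$ and $P=(1-x^2)(1-y^2)$, its covariance is
$$c(J;x,y)=\frac{\tau P}{1-\tau xy+\sqrt{(1-\tau xy)^2-\tau^2P}}.$$
On $(-1,1)^2$, the function $c$ is smooth and $\partial_Jc>0$. Moreover,
$$W(J;x,y)=Jxy+\int_0^Jc(J';x,y)\,dJ',\qquad|\partial_xW|\le J.\tag{1}$$
The last bound holds because $\partial_xW$ is the effective field exerted by one spin on the other. It follows that every maximizer of $F_s$ satisfies $|m_i|\le\tanh(L+|s|)$. For small $J$, we have $c=JP(1+O(J))$, and the first and second derivatives of $c$ in $x,y$ are $O(J)$ on $[-1,1]^2$.

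The function $W+\mathcal H(x)+\mathcal H(y)$ is a Legendre transform, so its Hessian is minus the inverse covariance matrix of $b$. Hence $\partial_x\partial_yW=c/(P-c^2)\ge0$, and $F_s$ is supermodular, as is known [15]. The next lemma is a form of Topkis's argument [16].

**Lemma 2.** Let $w>0$ and let $m^\pm$ maximize $F_{s\pm w}$. For every $y$,
$$F_s(y\wedge m^+)\ge F_s(y)+w\|(y-m^+)_+\|_1,\qquad F_s(y\vee m^-)\ge F_s(y)+w\|(m^--y)_+\|_1.$$

*Proof.* By supermodularity, $F_s(y\wedge m^+)-F_s(y)\ge F_s(m^+)-F_s(y\vee m^+)$. The right side equals $F_{s+w}(m^+)-F_{s+w}(y\vee m^+)+w\|(y-m^+)_+\|_1$. The second inequality is symmetric. ∎

Consequently, any choice $m^*(s)$ of maximizers is nondecreasing in $s$, and the maximizer is unique except for countably many $s$. We fix one choice and write
$$\xi_k(w):=m_k^*(s+w)-m_k^*(s-w)\ge0,\qquad\text{so that}\quad\int\xi_k(w)\,ds\le4w.\tag{2}$$

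## 3. Edge zeta function and the Hessian of the Bethe free energy

Let $U=(u_{ij})$ be a symmetric matrix supported on $E$ with entries in $[0,1)$. Let $B$ be the matrix on directed edges whose entry at $(i\to j,\ j\to k)$ is $u_{jk}$ for $k\ne i$, and whose other entries vanish. The edge zeta function is $\zeta(U):=\det(I-B)^{-1}$.

**Lemma 3 (Ihara–Bass formula, [17]).** It holds that $\zeta(U)^{-1}=\det A(U)\prod_{ij\in E}(1-u_{ij}^2)$, where
$$A(U)_{ii}:=1+\sum_j\frac{u_{ij}^2}{1-u_{ij}^2},\qquad A(U)_{ij}:=-\frac{u_{ij}}{1-u_{ij}^2}\quad(i\neq j).$$

From now on, $D$ is the diagonal matrix with $D_i:=1-(m_i^*)^2$, and
$$u_{ij}:=\frac{c(J_{ij};m_i^*,m_j^*)}{\sqrt{D_iD_j}}.$$
Summing the two-spin Hessians gives the relation of Watanabe and Fukumizu [17],
$$\Lambda:=-\nabla^2F_s(m^*)=D^{-1/2}A(U)D^{-1/2}.\tag{3}$$

**Lemma 4.** For almost every $s$, $\Lambda\succ0$ and $\Lambda^{-1}\ge0$. Moreover, $\int(\Lambda^{-1}\mathbf 1)_k\,ds\le2$ for every $k$.

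*Proof.* The monotone function $m^*$ has a derivative $z\ge0$ almost everywhere. Differentiating $\nabla F_s(m^*)=0$ gives $\Lambda z=\mathbf 1$. The off-diagonal entries of $\Lambda$ are non-positive, so $z>0$ and $\Lambda\,{\rm diag}(z)$ is strictly diagonally dominant. Hence $\Lambda$ has a non-negative inverse. Also $\Lambda\succeq0$ at a maximizer. Finally, $\int z_k\,ds\le2$. ∎

The null set of $s$ at which uniqueness or Lemma 4 fails is ignored below.

**Definition 5 (Asymptotic Bethe approximation of order 1, [2]).** Let $g_0:=\frac12\log\zeta(U)$ and $Z_{\rm AB}^{(1)}:=Z_{\rm Bethe}\,e^{g_0}$.

## 4. Asymptotic expansion uniform in the size of the graph

A random $M$-fold cover has $M$ copies of each vertex, called its fiber. For each edge, the two fibers are joined by an independent uniform perfect matching. Let $Z(M)$ be the partition function of the cover.

**Theorem 6.** Assume that all degrees are at most $L$. Then, for $M\ge K$,
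$$\int\big|\log\mathbb E[Z(M)]-M\log Z_{\rm Bethe}-g_0\big|\,ds\le KNM^{-1/5}.$$

*Proof.* **Reduction to an integral.** Group the configurations by the mean spins $x_i$ of the fibers, and put $x_0:=\tanh(L+4)$. Given all other fibers, the spins of one fiber are independent, with fields at most $L+1$ in absolute value. So $|x_i|>x_0$ has conditional probability $O(e^{-M/K})$. Restricting to $[-x_0,x_0]^V$ therefore changes $\log\mathbb E[Z(M)]$ by $O(Ne^{-M/K})$.

On this cube, Stirling's formula gives
$$\frac2M\Big(\frac M{2\pi(1-x_i^2)}\Big)^{1/2}e^{M\mathcal H(x_i)}\big(1+O(M^{-1})\big)$$
for the number of configurations of fiber $i$. The empirical pair distribution $b$ of a matching is hypergeometric, with probability asymptotic to $(2\pi M)^{-1/2}\big(P/(16\prod b)\big)^{1/2}e^{-M\mathcal I(b)}$. We apply the one-dimensional Laplace method and the identity $16(\prod b)(\sum1/b)=P-c^2$. The average weight of the matching is
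$$(1-c^2/P)^{-1/2}e^{MW}\big(1+O(M^{-1/2})\big),$$
uniformly on the cube. The total weight of $x$ is thus $(2/M)^N(M/2\pi)^{N/2}\exp\{MS(x)+O(NM^{-1/2})\}$, where $S:=F_s+f/M$ and
$$f(x):=-\frac12\sum_i\log(1-x_i^2)-\frac12\sum_{ij\in E}\log\Big(1-\frac{c(J_{ij};x_i,x_j)^2}{(1-x_i^2)(1-x_j^2)}\Big).$$
By Lemma 3 and (3),
$$g_0=f(m^*)-\tfrac12\log\det\Lambda.\tag{4}$$

We extend $F_s$ and $f$ from the cube to $\mathbb R^V$. In $W$ and $f$, replace $x_i$ by $\varphi(x_i)$. Here $\varphi$ is smooth, satisfies $0\le\varphi'\le1$, is the identity on $[-x_0,x_0]$, and is constant near $\pm\infty$ with $\sup|\varphi|<1$. Extend $\mathcal H$ so that $\mathcal H''\le-1$ and $\mathcal H'',\mathcal H'''$ are bounded. For $M\ge K$, the extension has the following properties.

- The second and third derivatives of $S$ are bounded, and involve only adjacent vertices.
- $F_s$ and $S$ are supermodular. Indeed, on the range of $\varphi$ we have $\partial_x\partial_yW\ge J/K$, while the mixed derivative of an edge term of $f$ is $O(J)$.
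- ${\rm sgn}(x_i)\,\partial_iS\le-1/2$ for $|x_i|\ge\tanh(L+3)$ and $|s|\le2$, and likewise for $F_s$.

By the last property, the maximizers of $F_s$ are unchanged, and extending the sum to the whole lattice of spacing $2/M$ costs $O(Ne^{-M/K})$.

The sum is now replaced by an integral, one coordinate at a time. If $g$ is $MS$ as a function of one coordinate, the error is at most $\frac2M\int|g'|e^g$. Since $\int g'^2e^g=-\int g''e^g\le KM\int e^g$, the relative error is $O(M^{-1/2})$. Hence $\log\mathbb E[Z(M)]=\Psi(0)+O(NM^{-1/2})$, where
$$\Psi(\lambda):=\max_{y\in\mathbb R^V}\log\int\Big(\frac M{2\pi}\Big)^{N/2}e^{MS(x)-M\lambda\|x-y\|^2/2}\,dx.$$

Let $y$ be a maximizer, let $\langle\cdot\rangle$ denote the corresponding expectation, and put $\Sigma:=M\,{\rm Cov}(x)$. We study
$$\psi(\lambda):=\Psi(\lambda)+\tfrac12\log\det(\Lambda+\lambda I),\qquad\epsilon:=M^{-1/5}.$$

**Small $\lambda$.** At $\lambda=0$, the FKG inequality [18] gives $\Sigma\ge0$. Hence ${\rm tr}\,\Sigma\le\mathbf 1^T\Sigma\mathbf 1=\frac d{ds}\sum_i\langle x_i\rangle$, whose integral is $O(N)$. Jensen's inequality, with $y$ chosen as the mean, gives $0\le\Psi(0)-\Psi(\epsilon)\le\frac\epsilon2{\rm tr}\,\Sigma$. Also $0\le\log\det(I+\epsilon\Lambda^{-1})\le\epsilon\,{\rm tr}\,\Lambda^{-1}$. By Lemma 4,
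$$\int|\psi(0)-\psi(\epsilon)|\,ds\le KN\epsilon.\tag{5}$$

**Large $\lambda$.** Let $\lambda\ge\epsilon$. Comparing $y$ with $y+b/(M\lambda)$ gives
$$\langle e^{b\cdot(x-y)}\rangle\le e^{\|b\|^2/(2M\lambda)}\qquad\text{for all }b\in\mathbb R^V.$$
Hence $\langle x\rangle=y$, $\|\Sigma\|\le1/\lambda$ and $\langle(x_i-y_i)^4\rangle\le K(M\lambda)^{-2}$. The convex function $\Psi$ has derivative $-\frac12{\rm tr}\,\Sigma$ almost everywhere.

The quantity $\Psi+\frac N2\log\lambda$ is the logarithm of a Gaussian average of $e^{MS}$. It is at most $M\langle S\rangle\le MS(y)+KN/\lambda$. By Jensen's inequality with center $m^*$, it is at least $MS(m^*)-KN/\lambda$. So $F_s(m^*)-F_s(y)\le KNw^2$, where $w^2:=(1+1/\lambda)/M$. Lemma 2 then gives
$$\|y-m^*\|_1\le\sum_k\xi_k(w)+KNw,\tag{6}$$
and by (2) the right side has integral $O(Nw)$.

Put $\Lambda_y:=-\nabla^2S(y)$ and write $-\nabla S(x)=-\nabla S(y)+\Lambda_y(x-y)+\varrho(x)$. Then $\langle\varrho_i^2\rangle\le K(M\lambda)^{-2}$. Integration by parts gives
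$$(\Lambda_y+\lambda I)\Sigma=I-T,\qquad T_{ik}:=M\langle\varrho_i(x_k-y_k)\rangle.$$
By the Cauchy–Schwarz inequality, $\sum_kT_{ik}^2\le M\langle\varrho_i^2\rangle\|\Sigma\|\le K/(M\lambda^3)$. We also have
$$\Sigma-(\Lambda+\lambda I)^{-1}=(\Lambda+\lambda I)^{-1}\big[(\Lambda-\Lambda_y)\Sigma-T\big].$$
Taking traces,
$$|\psi'(\lambda)|\le K\lambda^{-2}\big(\|y-m^*\|_1+N/M\big)+KNM^{-1/2}\lambda^{-5/2}.$$
With (6), this yields
$$\int|\psi(\epsilon)-\psi(\infty)|\,ds\le KNM^{-1/2}\epsilon^{-3/2}=KN\epsilon.\tag{7}$$

Finally, $\psi(\infty)=M\max S$, since the Gaussian kernel is an approximate identity. If $y$ maximizes $S$, then
$$0\le\psi(\infty)-MF_s(m^*)-f(m^*)\le f(y)-f(m^*)\le K\|y-m^*\|_1,$$
and (6) holds with $w=M^{-1/2}$. Combining this with (4), (5) and (7) proves the theorem. ∎

## 5. Asymptotic exactness of the correction at $M=1$

### 5.1 The main theorem

No bound on the degrees is assumed in this section. Let $\theta\ge\max J_{ij}$, and fix an integer $r\ge1$. The weight of a walk is the product of the couplings along it. Let $\Gamma$ be the total weight of the cycles of length at most $4r+1$, and put $\Omega:=\Gamma+N\theta^r$.

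**Theorem 7.** There is $K=K(L,r)$ such that the following holds for $\theta\le1/K$. With $\eta:=K\theta^{1/5}\log(1/\theta)$,
$$\int\big|\log Z-\log Z_{\rm AB}^{(1)}\big|\,ds\le\eta\,(\Gamma+N\theta^r).\tag{8}$$
Moreover, $g_0\ge\Gamma/K$ for almost every $s\in[0,1]$, and
$$\int\big|\log Z-\log Z_{\rm AB}^{(1)}\big|\,ds\le\eta\Big(\int(\log Z-\log Z_{\rm Bethe})\,ds+N\theta^r\Big).\tag{9}$$

Below, $\theta$ is small, $t\in[0,1]$ and $\epsilon:=1-t$. A sum $\sum_{i,j}$ runs over ordered pairs of adjacent vertices, and $e$ denotes the edge $\{i,j\}$. The matrices $J^e$ and $U^e$ are obtained from $J$ and $U$ by setting the two entries of $e$ to zero. Note that $D_i\ge1/K$ and
$$u_{ij}=J_{ij}\sqrt{D_iD_j}\,(1+O(\theta)).\tag{10}$$

### 5.2 Closed walks and the edge zeta function

**Lemma 8.** Consider closed walks of length $\ell\le4r+1$. Those which are cycles have total weight $O(\Gamma)$. Those which are not cycles, but whose edges contain a cycle, have total weight $O(\theta\Gamma)$. The others have total weight $O(N\theta^{\ell/2})$.

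*Proof.* The first claim is immediate. For the others, there are $O(1)$ patterns of coincidences among the vertices of a walk. Fix a pattern with $v$ distinct vertices.

If it contains a cycle but is not one, then $v<\ell$. Choose a connected spanning subgraph with exactly one cycle. It has $v$ edges, and each remaining step has weight at most $\theta$. Summing out a leaf costs at most $L$, and summing over the cycle gives $O(\Gamma)$.

If the pattern is a tree, then $v-1\le\ell/2$, and the same argument gives $NL^{v-1}\theta^{\ell-v+1}$. ∎

Put $Y:=\sum_{n=0}^{2r}J^n$ and $Y^e:=\sum_{n=0}^{2r}(J^e)^n$. Define
$$\omega_k:=(J^{2r})_{kk},\qquad\beta_k:=\sum_{i,j}J_{ij}Y^e_{ik}Y^e_{kj}.$$
These weights do not depend on $s$. A closed walk which uses some edge exactly once contains a cycle. Hence Lemma 8 gives
$$\sum_k(\omega_k+\beta_k)\le K\Omega.\tag{11}$$
For any matrix $Q$,
$$|(J^rQJ^r)_{kl}|\le\|Q\|\sqrt{\omega_k\omega_l}\le\tfrac12\|Q\|(\omega_k+\omega_l).\tag{12}$$
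In particular, for a symmetric matrix $C\ge0$ and $2r\le n\le2r+2$,
$${\rm tr}(J^nC)\le K\sum_k\omega_k(C\mathbf 1)_k.\tag{13}$$

**Lemma 9.** Let $\gamma(t):=\frac12\log\zeta(tU)$.

(a) It holds that $g_0\ge\Gamma/K$ and $\int|g_0-\gamma(t)|\,ds\le K\epsilon\Omega$.

(b) If $\epsilon\ge\theta^{1/5}$, then $\|tU\|\le1-\epsilon/2$ and
$$\Big|\gamma'(t)-\frac12\sum_{i,j}u_{ij}\big[(I-tU^e)^{-1}\big]_{ij}\Big|\le K\theta\epsilon^{-3}\Omega.$$

*Proof.* (a) The matrix $A(tU)-tA(U)-\epsilon I$ has absolute row sums $O(\epsilon\theta)$. Hence $A(tU)\succ0$ for all $t\in[0,1]$. By Lemma 3 and the Perron–Frobenius theorem, the spectral radius of $B$ is less than one. Therefore
$$\gamma(t)=\sum_{\ell\ge3}\frac{t^\ell}{2\ell}{\rm tr}\,B^\ell.$$
Here ${\rm tr}\,B^\ell$ is the total $u$-weight of the closed, cyclically non-backtracking walks of length $\ell$. Keeping only short cycles gives $g_0\ge\Gamma/K$. Convexity gives $0\le g_0-\gamma(t)\le\epsilon\gamma'(1)$.

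Let $x_i=\mathcal N_{ki}$ be the total $u$-weight of the non-backtracking walks from $k$ to $i$. Let $x_{j\to i}$ be the part of $x_j$ due to walks whose last step is not from $i$. Then
$$x_i=\delta_{ik}+\sum_ju_{ij}x_{j\to i},\qquad x_j=x_{j\to i}+u_{ij}x_{i\to j}.$$
Eliminating $x_{j\to i}$ shows that $\mathcal N=A(U)^{-1}\le K\Lambda^{-1}$. Cutting long closed walks after $2r$ steps gives $\gamma'(1)\le K\Gamma+K\,{\rm tr}(J^{2r}\Lambda^{-1})$. By (11), (13) and Lemma 4, its integral is $O(\Omega)$.

(b) We have $\|A(U)-(I-U)\|=O(\theta)$, $A(U)\succ0$ and $U\ge0$. So $\|U\|\le1+K\theta$, which gives the first claim.

Both quantities in the second claim are sums over closed walks, with the $u$-weight of a walk of length $\ell$ multiplied by $t^{\ell-1}/2$. The first sum is over cyclically non-backtracking walks. The second is over walks which use their last edge only once. Both classes include all cycles, and every walk in either class contains a cycle. It suffices to bound the contribution of the walks which repeat a vertex.

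For $\ell<4r$, this is $O(\theta\Gamma)$ by Lemma 8. For $\ell\ge4r$, there are at most $\ell^2$ positions for the repetition. It splits the walk into closed walks of lengths $a\ge2r$ and $b\ge2$. Since $(U^2)_{kk}=O(\theta)$,
$$\sum_k(U^a)_{kk}(U^b)_{kk}\le K\theta\|U\|^{\ell-2r-2}\,{\rm tr}\,U^{2r}.$$
Summing over $\ell$ gives $O(\theta\epsilon^{-3}\Omega)$. ∎

### 5.3 Interpolation between $Z_{\rm Bethe}$ and $Z$

For a distribution $\mu$ on $\{\pm1\}^V$ with mean $m$ and covariance matrix $C$, define
$$\mathcal F_t(\mu):=F_s(m)+\sum_{ij\in E}\Big[tJ_{ij}C_{ij}-\int_0^{tJ_{ij}}c(J';m_i,m_j)\,dJ'\Big]-\mathcal I(\mu).\tag{14}$$
Let $\mathcal H(\mu)$ be the entropy of $\mu$. By (1), an equivalent form is
$$\mathcal F_t(\mu)=\mathcal H(\mu)+\Big\langle\sum_i(h_i+s)\sigma_i+t\sum_{ij\in E}J_{ij}\sigma_i\sigma_j\Big\rangle_\mu+G_t(m),\tag{15}$$
where
$$G_t(m):=\sum_{ij\in E}\big[W(J_{ij};m_i,m_j)-W(tJ_{ij};m_i,m_j)\big].$$
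On $[-1,1]^V$, it holds that
$$|\partial_iG_t|\le2L,\qquad\partial_i^2G_t=O(\epsilon\theta),\qquad\partial_i\partial_jG_t=\epsilon J_{ij}(1+O(\theta))\quad(i\ne j).\tag{16}$$

Let $\Phi(t):=\max_\mu\mathcal F_t(\mu)$. Then $\Phi(0)=\log Z_{\rm Bethe}$ by (14), and $\Phi(1)=\log Z$ by (15).

Let $\mu_{t,a}$ be the Ising distribution with couplings $tJ$ and fields $a$. A maximizer of $\mathcal F_t$ has full support, since the entropy has infinite slope at the boundary. By stationarity, it equals $\mu_{t,a}$ with $a=h+s\mathbf 1+\nabla G_t(m)$. In particular, $|a_i|\le3L+1$.

The function $\Phi$ is Lipschitz. Wherever it is differentiable, $\Phi'(t)=\Delta_t(\mu)$ for any maximizer $\mu$, where
$$\Delta_t(\mu):=\partial_t\mathcal F_t(\mu)=\frac12\sum_{i,j}J_{ij}\big[C_{ij}-c(tJ_{ij};m_i,m_j)\big].$$

We need two consequences of the FKG inequality [18], which says that increasing functions are non-negatively correlated under a ferromagnetic Ising distribution. If $|\phi(\sigma)-\phi(\sigma')|\le\sum_jb_j|\sigma_j-\sigma_j'|$, then $b\cdot\sigma\pm\phi$ are increasing, and so
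$$|{\rm Cov}(\phi,\sigma_l)|\le\sum_jb_jC_{jl}.\tag{17}$$
For $k\ne l$, conditioning on all spins except $\sigma_k$ gives
$$C_{kl}={\rm Cov}\big(\tanh(a_k+t(J\sigma)_k),\,\sigma_l\big).\tag{18}$$
Hence, for all fields, we have the following inequality of Simon's type [19]:
$$0\le C\le I+JC.\tag{19}$$

**Lemma 10.** Let $\mu=\mu_{t,a}$ with $|a_i|\le3L+1$. Let $\mu^e$ be the same distribution with the edge $e$ deleted, and let $C^e$ be its covariance matrix. Then
$$\Delta_t(\mu)=\frac{1+O(\theta)}2\sum_{i,j}J_{ij}C^e_{ij},\tag{20}$$
$$C^e_{kj}\le(I+J^eC^e)_{kj}\le Y^e_{kj}+K(J^{2r+1}C)_{kj}+K(J^{2r+1}C)_{ki},\tag{21}$$
$$0\le\Delta_t(\mu)\le K\Gamma+K\sum_k\omega_k(C\mathbf 1)_k.\tag{22}$$

*Proof.* The density $d\mu^e/d\mu$ is a function of $(\sigma_i,\sigma_j)$ and equals $1+O(\theta)$. So the mean $m^e$ of $\mu^e$ is $m+O(\theta)$.

Under $\mu^e$, the four values of $(\sigma_i,\sigma_j)$ have probabilities at least $1/K$. Their law is a two-spin Ising distribution with some coupling $J'\in[0,K]$. Under $\mu$ the coupling is $J'+tJ_{ij}$. Since $\partial_Jc$ is smooth and positive,
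$$C_{ij}-c(tJ_{ij};m_i,m_j)=\int_0^{J'}\partial_Jc(x+tJ_{ij};m_i,m_j)\,dx=(1+O(\theta))\,c(J';m_i^e,m_j^e).$$
This proves (20).

Next, $C^e_{lj}={\rm Cov}_\mu(\sigma_l,\phi)$ with $\phi:=(\sigma_j-m_j^e)\,d\mu^e/d\mu$. By (17), $C^e_{lj}\le K(C_{lj}+C_{li})$. Iterating (19) for $\mu^e$ gives $I+J^eC^e\le Y^e+J^{2r+1}C^e$, and (21) follows. Taking $k=i$ and using Lemma 8 and (13) gives (22). ∎

### 5.4 The contribution of $t$ near one

Near $t=1$, the distribution may be a mixture of phases. The next lemma shows that this range contributes little after integration in $s$.

**Lemma 11.** For $\epsilon_0\in(0,1]$, it holds that $\int|\Phi(1)-\Phi(1-\epsilon_0)|\,ds\le K\epsilon_0\Omega$.

*Proof.* By (22), $\Phi$ is nondecreasing. For the upper bound, we construct trial distributions which increase with $s$.

Let $m=m(t,a)$ be the mean of $\mu_{t,a}$, and put $v:=h+s\mathbf 1+\nabla G_t(m)-a$. Fix $\kappa>0$ and solve, for decreasing $t$,
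$$-\frac{da}{dt}=\kappa v,\qquad a|_{t=1}=h+s\mathbf 1.$$
By (16), $|a_i-h_i-s|\le2L$ along the solution. At $t=1$ we have $\mathcal F_1(\mu_{1,a})=\Phi(1)$.

By (15), the first variation of $\mathcal F_t$ at $\mu_{t,a}$ is the inner product of $v$ with the variation of $m$. Therefore
$$\frac d{dt}\mathcal F_t(\mu_{t,a})=\Delta_t(\mu_{t,a})+v\cdot\partial_tm-\kappa v^TCv\le\Delta_t(\mu_{t,a})+\frac{(\partial_tm)^TC^{-1}\partial_tm}{4\kappa}.$$
For the given graph, the last term tends to zero uniformly as $\kappa\to\infty$, by compactness. Hence
$$\Phi(1)-\Phi(1-\epsilon_0)\le\int_{1-\epsilon_0}^1\Delta_t(\mu_{t,a})\,dt+o_{\kappa\to\infty}(1).\tag{23}$$

The vector $z:=\partial a/\partial s$ starts from $\mathbf 1$ and satisfies $-dz/dt=\kappa(\mathbf 1+\nabla^2G_t\,Cz-z)$. By (16) and (19),
$$\nabla^2G_t\,C\ge\epsilon\big(\tfrac12JC-K\theta C\big)\ge-K\theta I.$$
As long as $z\ge0$, we thus have $-dz_i/dt\ge\kappa(1-2z_i)$. So $z\ge\frac12\mathbf 1$ throughout. It follows that $\partial m_k/\partial s=(Cz)_k\ge\frac12(C\mathbf 1)_k$, and hence $\int(C\mathbf 1)_k\,ds\le4$ for every $k$ and $t$. We integrate (23) in $s$, use (22) and (11), and let $\kappa\to\infty$. ∎

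### 5.5 Gaussian fluctuations for $t$ away from one

For $t<1$, global optimality forces a maximizer to be concentrated, and places it next to the Bethe optimum at every vertex.

**Lemma 12.** Let $t<1$ and let $\mu$ maximize $\mathcal F_t$.

(a) If $b\ge0$ or $b\le0$, then $\log\langle e^{b\cdot(\sigma-m)}\rangle_\mu\le3\|b\|^2/\epsilon$. Moreover, $\|C\|\le6/\epsilon$, and $C_{kl}\le K\theta/\epsilon$ for $k\ne l$.

(b) With $w:=K\theta/\epsilon$, it holds that $m^*(s-w)\le m\le m^*(s+w)$.

*Proof.* (a) Let $b\ge0$; the other case is symmetric. Write $\mu=\mu_{t,a}$, and let $\mu':=\mu_{t,a+b}$ have mean $m+d$. Integrating (19) along the segment from $a$ to $a+b$ gives $0\le d\le b+Jd$. Thus $d^TJd\ge\|d\|^2-b\cdot d$.

The two Kullback–Leibler divergences between $\mu$ and $\mu'$ sum to $b\cdot d$. From $\mathcal F_t(\mu')\le\mathcal F_t(\mu)$, (15) and (16), we obtain
$$b\cdot d\ge{\rm KL}(\mu'\|\mu)\ge G_t(m+d)-G_t(m)-\nabla G_t(m)\cdot d\ge\frac\epsilon2\big(d^TJd-K\theta\|d\|^2\big).$$
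The right side is at least $\frac\epsilon2(\frac12\|d\|^2-b\cdot d)$. So $\|d\|^2\le6\,b\cdot d/\epsilon$, and therefore $b\cdot d\le6\|b\|^2/\epsilon$.

Applying this to $\lambda b$ and integrating over $\lambda\in[0,1]$ gives the first claim. Letting $b$ tend to zero along a non-negative Perron vector of $C$ gives the second. The rows of $J$ have squared norm at most $L\theta$. So for $k\ne l$, (19) and its transpose give $C_{kl}\le J_{kl}+(JCJ)_{kl}\le K\theta/\epsilon$.

(b) Put $d:=(m-m^*(s+w))_+$. Draw $\sigma$ from $\mu$, and independently turn each plus spin $\sigma_i$ into minus with probability $q_i:=d_i/(1+m_i)\le Kd_i$. The resulting distribution $\mu'$ has mean $m\wedge m^*(s+w)$ and off-diagonal covariances $(1-q_i)(1-q_j)C_{ij}$.

We compare the three terms of (14). By Lemma 2, the first increases by at least $w\|d\|_1$. By (a), the second decreases by at most $K(\theta/\epsilon)\|d\|_1$. By the data processing inequality, $\mathcal I(\mu')\le\mathcal I(\mu)$. If the constant in $w$ is large enough, optimality of $\mu$ forces $d=0$. The lower bound is symmetric. ∎

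**Lemma 13.** Let $\epsilon\ge\theta^{1/5}$ and let $\mu$ maximize $\mathcal F_t$. Put
$$\delta:=(\theta/\epsilon)^{1/2}\log(1/\theta),\qquad\alpha_k:=\delta+\xi_k(w),$$
with $w$ as in Lemma 12. Then
$$|\Delta_t(\mu)-\gamma'(t)|\le K\epsilon^{-2}\Big(\delta\Omega+\sum_k\alpha_k(\omega_k+\beta_k)\Big).$$

*Proof.* Note that $\theta/\epsilon\le\delta$, and that $|m_k-m_k^*|\le\xi_k(w)$ by Lemma 12(b). Put $X:=tD^{1/2}UD^{-1/2}$ and $X^e:=tD^{1/2}U^eD^{-1/2}$. By (10), $X_{kl}=tD_kJ_{kl}(1+O(\theta))$.

**A linear equation for $C^e$.** We claim that
$$|C^e-D-X^eC^e|\le K\,{\rm diag}(\alpha)(I+J^eC^e)+K\theta^{r+1}\mathbf 1\mathbf 1^T.\tag{24}$$
By Lemma 12(a),
$$\mu\big(|t(J\sigma)_k-t(Jm)_k|>\delta\big)\le2e^{-\epsilon\delta^2/(12L\theta)}\le K\theta^{r+1}.$$
Deleting $e$ changes a local field by at most $\theta$, and probabilities by a factor $1+O(\theta)$. So under $\mu^e$, the field $t(J^e\sigma)_k$ lies in the interval of radius $2\delta$ around $t(Jm)_k$, except with probability $O(\theta^{r+1})$.

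For $y$ in this interval, $\tanh(a_k+y)=m_k+O(\delta)$, because $m_k=\langle\tanh(a_k+t(J\sigma)_k)\rangle_\mu$. Hence $y\mapsto\tanh(a_k+y)-D_ky$ has Lipschitz constant $O(\alpha_k)$ there. Continue this function by constants outside the interval. This changes its covariance with any spin by $O(\theta^{r+1})$. Now (17) and (18), applied to $\mu^e$, give the off-diagonal entries of (24).

On the diagonal, $C^e_{kk}=D_k+O(\alpha_k)$. Also $(X^eC^e)_{kk}=O(\theta/\epsilon)$, by Lemma 12(a) and the entrywise estimate $C^e=C+O(\theta)$. This proves (24).

**Solving the equation.** Let $R:=(I-X)^{-1}$ and $R^e:=(I-X^e)^{-1}$. By Lemma 9(b), their Neumann series converge, $I\le R^e\le R$, and $\|R\|\le K/\epsilon$. Multiply (24) by $R^e$, take the $(i,j)$ entry, and sum with weights $J_{ij}$. This gives
$$\sum_{i,j}J_{ij}\big|C^e_{ij}-(R^eD)_{ij}\big|\le K\sum_k\alpha_k\nu_k+\frac{KN\theta^{r+1}}\epsilon,$$
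where
$$\nu_k:=\sum_{i,j}J_{ij}R^e_{ik}(I+J^eC^e)_{kj}.$$
By (10), $J_{ij}(R^eD)_{ij}=(1+O(\theta))\,u_{ij}[(I-tU^e)^{-1}]_{ij}$. This factor $1+O(\theta)$ and the one in (20) cost at most
$$K\theta\sum_{i,j}J_{ij}(C^e_{ij}+R^e_{ij})\le K\theta\sum_k\nu_k,$$
as is seen by keeping the terms $k=i$ and $k=j$. Together with Lemma 9(b), we obtain
$$|\Delta_t(\mu)-\gamma'(t)|\le K\sum_k\alpha_k\nu_k+K\epsilon^{-2}\delta\Omega.\tag{25}$$

**Bounding $\nu_k$ independently of $s$.** Let $Q:=J^r(R+JY+J^{r+1}C)J^r$. Its middle factor is non-negative and has norm $O(1/\epsilon)$. Splitting the Neumann series gives $R^e\le K(Y^e+Q)$. Iterating the transpose of (19) gives $C\le Y+CJ^r$, and so $J^{2r+1}C\le Q$. By (21),
$$\nu_k\le K\sum_{i,j}J_{ij}(Y^e_{ik}+Q_{ik})(Y^e_{kj}+Q_{kj}+Q_{ki})\le K\beta_k+K\big[YJQ+Q(J+I)(Y+Q)\big]_{kk}.$$
Since $Y$ commutes with $J$, the matrix in brackets has the form $J^rQ'J^r$ with $\|Q'\|\le K\epsilon^{-2}$. By (12), $\nu_k\le K\beta_k+K\epsilon^{-2}\omega_k$. Substituting this into (25) proves the lemma. ∎

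*Proof of Theorem 7.* By (2), $\int\alpha_k\,ds\le K\delta$ for every $k$. Put $\epsilon_0:=\theta^{1/5}$. Integrating Lemma 13 in $s$ and $t$, and using (11), gives
$$\int\big|\Phi(1-\epsilon_0)-\Phi(0)-\gamma(1-\epsilon_0)\big|\,ds\le K\Omega\,\theta^{1/2}\log\frac1\theta\int_{\epsilon_0}^1\epsilon^{-5/2}\,d\epsilon\le K\Omega\,\theta^{1/5}\log\frac1\theta.$$
By Lemmas 9(a) and 11, replacing $1-\epsilon_0$ by $1$ costs $O(\epsilon_0\Omega)$. This proves (8).

The bound $g_0\ge\Gamma/K$ is in Lemma 9(a). Since $\Phi(1)\ge\Phi(0)$, it implies
$$\Gamma\le K\int(\log Z-\log Z_{\rm Bethe})\,ds+K\int\big|\log Z-\log Z^{(1)}_{\rm AB}\big|\,ds.$$
Substitute this into (8). For small $\theta$, the last term is absorbed into the left side, which proves (9). ∎

### 5.6 Examples

In the first two examples, $\beta>0$ is any fixed inverse temperature and the fields $h_i$ are arbitrary bounded numbers.

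**Example 14 (Lattices).** Consider the nearest-neighbor torus $(\mathbb Z/n\mathbb Z)^d$, $n\ge3$, with couplings $\theta=\beta/(2d)$. The squares of the lattice give $\Gamma\ge N\binom d2\theta^4$. Apply Theorem 7 with $r=2$, and Markov's inequality. Outside a set of $s$ of measure $o(1)$,
$$\log\frac Z{Z_{\rm Bethe}}=(1+o(1))\log\sqrt{\zeta(U)}$$
as $d\to\infty$, uniformly in $n$ and in the fields. The same holds in a fixed dimension $d$ when all pairs within distance $\ell<n/2$ have coupling $\beta/\ell^d$ and $\ell\to\infty$. There the triangles have total weight of order $N\theta$, and one takes $r=1$. ∎

**Example 15 (Random graphs).** Consider the Erdős–Rényi graph of average degree $d\ge N^a$, where $a>0$ is fixed, with couplings $\beta/d$. The fields may depend on the graph. With high probability all degrees are at most $2d$, and the expectation of $\Gamma$ is bounded. Taking $r>1/a$ in (8) shows that, with high probability,
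$$Z=(1+o(1))\,Z_{\rm Bethe}\sqrt{\zeta(U)}$$
outside a set of $s$ of measure $o(1)$. The triangles keep $\sqrt{\zeta(U)}$ bounded away from one, so the correction cannot be dropped. ∎

**Example 16 (Necessity of the average over $s$).** Consider the complete graph with $J_{ij}=2/N$, $h_i=0$ and $s=x/N$, where $x>0$ is fixed. Let $m>0$ solve $m=\tanh2m$, and put $p:=2(1-m^2)$ and $\phi:=\mathcal H(m)+m^2$. The Laplace method gives
$$Z\sim e^{N\phi-1}(1-p)^{-1/2}(e^{xm}+e^{-xm}).$$
From (1) and Lemma 3,
$$\log Z_{\rm Bethe}=N\phi+xm-m^2+\frac{p^2}4+o(1),\qquad g_0\to-\frac12\log(1-p)-\frac p2-\frac{p^2}4.$$
Hence $Z/Z^{(1)}_{\rm AB}\to1+e^{-2xm}$. So Theorem 7 cannot hold for every $s$, and its exponent $1/5$ cannot be raised above $1$. ∎

The optimal exponents in Theorems 6 and 7 are not determined here. Theorem 7 also gives no relative estimate when the weight of short cycles per vertex is smaller than every power of $\theta$. In particular, the question of [2] is not settled by this paper for $M=1$, fixed couplings and girth tending to infinity.
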